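# Informed Asymmetric Recurrent Critics: Optimal Rates for Short and Long Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In partially observable environments, an asymmetric critic may combine a recurrent encoding of the history with a privileged training signal. The known guarantee for such a critic decays as $K^{-1/2}+m^{-1/2}$ for $K$ trajectories and width $m$. Its constants grow exponentially with the truncation horizon once the recurrent gain $\kappa$ exceeds one. We determine the optimal exponent in $K$ under the same realizability and smoothness assumptions. For input dimension $d$, discount factor $\gamma$, and $\chi=\log(1/\gamma)/\log\kappa$ (with $\chi=\infty$ if $\kappa\le1$), this exponent is

$$\beta=\min\Big\{\frac{\chi}{2},\ \frac{\chi+d-2}{2d-2},\ \frac{d+2}{2d+2}\Big\}.$$

A preconditioned recurrent temporal-difference method attains the infinite-horizon error $\widetilde O(K^{-\beta}+m^{-\min\{1,\chi/4\}})$, and no estimator has a larger exponent for all admissible activations. The rate $K^{-1/2}$ can therefore be improved polynomially exactly when $\gamma\kappa<1$. With full eligibility traces, the guarantee covers every privileged signal, including signals that violate the Bellman equation used in the earlier analysis.

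## 1 Introduction

Reinforcement learning agents rarely observe the state of their environment. In a partially observable Markov decision process (POMDP) [1], good decisions depend on the history of observations and actions, which is commonly encoded by a recurrent neural network (RNN).

More is often observable during training than during execution. Pinto et al. [2] give the state to the critic, and Baisero and Amato [3] show that a history-state critic yields unbiased policy gradients. Ebi et al. [4] extend this result to the partial signals of informed POMDPs [5]. Their later work [6] proposes statistical tests for choosing a signal.

Finite-time theory for recurrent critics is due to Cayci and Eryilmaz [7], who build on their analysis of supervised RNN training [8]. Ebi et al. [4, Theorem 4.1] carry it over to the informed critic. For truncation horizon $T$, both bounds on recurrent temporal-difference learning (Rec-TD) have the form

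$$\operatorname{poly}\Big(\sum_{t<T}\kappa^t\Big)\Big(\frac1{\sqrt K}+\frac1{\sqrt m}\Big)+\gamma^T\omega_T^2, \tag{1}$$

where $\omega_T$ is the critic's own error at time $T$. To our knowledge, (1) is the best available guarantee in this setting, and no lower bound is known. Other analyses concern linear critics with a fixed agent state [9] or feedforward critics on a finite window [10]. Under full observability, faster rates are known given a spectral gap [11], a finite number of linear features [12], or a prescribed decay of kernel eigenvalues [13]. None of these conditions is assumed in (1).

We improve (1) in $K$, $m$ and $T$, and prove that the resulting exponent in $K$ is optimal for every gain. The upper bound exploits weight sharing. However long the history is, a hidden unit is a smooth function of only $d$ input weights, so the network's gradients lie near a low-dimensional subspace. The lower bound uses activations whose recurrence is chaotic at almost the largest rate that the gain allows.

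Several of our tools are borrowed. The preconditioner and its log-determinant analysis come from the online Newton step [14], and Gauss–Newton TD methods appear in [15]. We split the determinant as in [16]. Approximation through smoothness in the parameters is developed for shallow networks in [17]. A ratio analogous to $\chi$, with the environment's Lyapunov exponent in place of $\log\kappa$, governs the Hölder regularity of value functions in [18].

## 2 Background

We first define the evaluation problem and then examine the Bellman equation under partial signals. Notational conventions are given in Appendix A.

### 2.1 Informed POMDPs

In an informed POMDP [5], the state $s_t$ generates a signal $i_t\in\mathbb R^{d_i}$, which generates the observation $o_t$. A fixed policy draws the action $a_t$ given the history $h_t=(o_0,a_0,\dots,o_t)$. The pair $(o_t,a_t)$ is encoded as $x_t\in\mathbb R^d$, where $d\ge2$. The reward $r_t$ may be random, and $\gamma\in(0,1)$.

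**Assumption 2.1 (Sampling and boundedness).** *The learner receives $K$ independent trajectories. Almost surely, $|r_t|\le r_{\max}$, $\|x_t\|\le1$ and $\|i_t\|\le1$.*

Write $Z_t=(h_t,i_t,a_t)$ and $G_t=\sum_{s\ge t}\gamma^{s-t}r_s$. The informed Q-function is $Q_t=\mathbb E[G_t\mid Z_t]$, and it is bounded by $q_{\max}=r_{\max}/(1-\gamma)$. As in [4], the error of an estimate $\widehat Q$ is

$$\mathcal R_T(\widehat Q)=\sum_{t<T}\gamma^t\,\mathbb E\big[(\widehat Q_t(Z_t)-Q_t)^2\big],$$

where the expectation is over a fresh trajectory. We allow $T=\infty$.

### 2.2 The Bellman equation under partial signals

For a trace parameter $\lambda\in[0,1]$ [19], let

$$\delta_t^\star=r_t+\gamma Q_{t+1}-Q_t,\qquad \xi_t=\sum_{s\ge t}(\gamma\lambda)^{s-t}\delta_s^\star .$$

**Definition 2.1 (Noise level and Bellman defect).**

$$\sigma_\lambda^2=\sup_t\operatorname{ess\,sup}\mathbb E[\xi_t^2\mid Z_t],\qquad \Delta_\lambda=\sum_{t\ge0}\gamma^t\,\mathbb E\big[\mathbb E[\xi_t\mid Z_t]^2\big].$$

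For $\lambda=1$ the sum telescopes to $\xi_t=G_t-Q_t$. Hence $\Delta_1=0$ for every signal, and $\sigma_1^2$ is the largest conditional variance of the return.

The identity $\Delta_0=0$ is the Bellman equation [4, Proposition C.1], on which the proof of [4, Theorem 4.1] rests. It holds when $i_t=s_t$ and when $i_t$ is a function of $h_t$. It can fail otherwise, because $Z_{t+1}$ does not contain $i_t$.

**Example 2.1 (A signal that is forgotten).** Take one action, a constant observation, and a hidden uniform sign $S$. Let $i_0=S$ and $r_1=S$, and let all other signals and rewards be zero. Then $Q_t=\gamma i_t$ for all $t$, but $\mathbb E[r_0+\gamma Q_1\mid Z_0]=0\ne Q_0$. For any critic $f(h_t,a_t)+b\,i_t$, the mean one-step semi-gradient in $b$ equals $-b$. It points toward $0$, whereas the correct weight is $\gamma$.

This is an instance of the known bias of one-step TD under aliasing [20, 21]. To cover all signals, we analyze every $\lambda\in[0,1]$.

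## 3 Preconditioned Informed Rec-TD Algorithm

### 3.1 Network architecture

Let $\varrho\in C^2(\mathbb R)$ satisfy $|\varrho|\le\varrho_0$, $|\varrho'|\le\varrho_1$ and $|\varrho''|\le\varrho_2$. A hidden unit with weights $\theta=(w,u)\in\mathbb R\times\mathbb R^d$ computes

$$y_t(\theta)=\varrho\big(w\,y_{t-1}(\theta)+\langle u,x_t\rangle\big),\qquad y_{-1}=0.$$

The critic has even width $m$, parameters $\vartheta=((\theta_j,c_j)_{j\le m},b)$, and output

$$\Phi_t(\vartheta)=\frac1{\sqrt m}\sum_{j=1}^m c_j\,y_t(\theta_j)+\langle b,i_t\rangle .$$

This is the critic of [4], with $b$ rescaled so that the privileged term does not vanish as $m\to\infty$.

The initialization $\vartheta_0$ is symmetric, as in [7]. For $j\le m/2$, draw $\theta_j^0$ independently from $P_0=\mathrm{Unif}\{-\alpha,\alpha\}\otimes\mathcal N(0,I_d)$, where $\alpha>0$. Set $\theta^0_{j+m/2}=\theta_j^0$, $c_j^0=1$, $c^0_{j+m/2}=-1$ and $b^0=0$. The *gain* is $\kappa=\alpha\varrho_1$. Max-norm regularization confines the parameters to

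$$\Omega=\big\{\vartheta:\ \max_j\|(\theta_j,c_j)-(\theta_j^0,c_j^0)\|\le\rho/\sqrt m,\ \ \|b\|\le\rho\big\}.$$

### 3.2 Infinite-width limit

The tangent feature of a unit is $\psi_t(\theta)=(\nabla_\theta y_t(\theta),y_t(\theta))\in\mathbb R^{d+2}$.

**Assumption 3.1 (Realizability).** *There are a transportation mapping $v=(v_\theta,v_c)$ with $\sup_\theta\|v(\theta)\|\le\nu$ and a vector $b^\star$ with $\|b^\star\|\le\nu$ such that, almost surely and for all $t$,*

$$Q_t=\mathbb E_{\theta\sim P_0}\langle v(\theta),\psi_t(\theta)\rangle+\langle b^\star,i_t\rangle .$$

In [4, 7], each block of $v$ depends only on the corresponding block of weights. Our upper bounds do not need this restriction, and the instances in our lower bound satisfy it.

### 3.3 Recurrent temporal-difference learning

Let $\operatorname{clip}$ denote truncation to $[-q_{\max},q_{\max}]$. On trajectory $k=0,\dots,K-1$, compute for $t<T$

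$$\delta_{k,t}=r_t+\gamma\Phi_{t+1}(\vartheta_k)-\Phi_t(\vartheta_k),\qquad D_{k,t}=\sum_{s=t}^{T-1}(\gamma\lambda)^{s-t}\delta_{k,s},\qquad g_{k,t}=\nabla\Phi_t(\vartheta_k),$$

with the terminal value $\Phi_T$ replaced by $\operatorname{clip}\Phi_T$. For $\mu>0$ and $\eta=2/(1-\sqrt\gamma)$, update

$$M_k=\mu I+\sum_{l\le k}\sum_{t<T}\gamma^tg_{l,t}g_{l,t}^\top,\qquad \vartheta_{k+1}=\operatorname{Proj}^{M_k}_\Omega\Big[\vartheta_k+\eta M_k^{-1}\sum_{t<T}\gamma^tD_{k,t}\,g_{k,t}\Big].$$

The projection is taken in the norm $\|\cdot\|_{M_k}$. The output is $\widehat Q_t=\operatorname{clip}\Phi_t(\frac1K\sum_{k<K}\vartheta_k)$ for all $t\ge0$.

The *Euclidean variant* uses $M_k=\mu I$. For $\lambda=0$, and apart from clipping, it is the Rec-TD method of [4] with step size $\eta/\mu$. For $\lambda=1$, both variants bootstrap only at time $T$.

## 4 Theoretical Analysis of Informed Rec-TD

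We give a bound for an arbitrary horizon, tune it, and show that the resulting exponent cannot be improved.

### 4.1 Finite-time analysis

Let $\kappa_m=\max\{1,\varrho_1(\alpha+\rho/\sqrt m)\}$ and $L_t=(t+1)^2\kappa_m^t$.

**Theorem 4.1 (Finite-time and finite-width bound).** *Let Assumptions 2.1 and 3.1 hold, with $\rho\ge\max\{1,\nu\}$ and $m\ge\rho^2$. There are constants $C_0,C\ge1$, depending only on $d,\gamma,r_{\max},\alpha,\varrho_0,\varrho_1,\varrho_2$, with the following property. For all $K,T\ge1$, $\lambda\in[0,1]$ and $\mu\ge\mu_T:=C_0\sum_{t<T}\gamma^tL_t^2$, both $\mathbb E[\frac1K\sum_{k<K}\mathcal R_T(\Phi(\vartheta_k))]$ and $\mathbb E\,\mathcal R_\infty(\widehat Q)$ are at most*

$$C\Big[\frac{\mu\nu^2}K+\frac{\sigma_\lambda^2\log(2K)}K\Big(1+d_i+\sum_{t<T}(t+1)^2\gamma^tN_t\Big)+\frac{\rho^4}m\sum_{t<T}\gamma^tL_t^4+\gamma^T+\Delta_\lambda\Big], \tag{2}$$

*where*

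$$N_t=\min\Big\{\frac{K\gamma^tL_t^2}\mu,\ \Big(\frac{K\gamma^tL_t^4}\mu\Big)^{d/(d+2)}\Big\}.$$

*The Euclidean variant satisfies (2) with $N_t=K\gamma^tL_t^2/\mu$.*

The five terms account for initialization, sampling noise, finite width, truncation, and the Bellman defect. Every factor $L_t$ is discounted, and the critic's own error no longer appears on the right. The proof is in Appendix B.1.

Set $\chi=\log(1/\gamma)/\log\kappa$ if $\kappa>1$ and $\chi=\infty$ otherwise, and let

$$\beta=\min\Big\{\frac\chi2,\ \frac{\chi+d-2}{2d-2},\ \frac{d+2}{2d+2}\Big\}. \tag{3}$$

**Theorem 4.2 (Infinite-horizon rate for every gain).** *In the setting of Theorem 4.1, let $\varepsilon_\star=\max\{K^{-\beta},m^{-\min\{1,\chi/4\}}\}$, $T=1+\lfloor\log\varepsilon_\star/\log\gamma\rfloor$ and $\mu=\max\{K\varepsilon_\star,\mu_T\}$. Then*

$$\mathbb E\,\mathcal R_\infty(\widehat Q)\le\widetilde O\Big(K^{-\beta}+m^{-\min\{1,\chi/4\}}+\frac{d_i}K\Big)+C\Delta_\lambda .$$

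*The same statement holds for the Euclidean variant with $\beta$ replaced by $\min\{\chi,1\}/2$.*

The last term is zero for $\lambda=1$. It is also zero for $\lambda=0$ whenever the Bellman equation used in [4] holds. Common activations allow a faster rate when the gain is below one.

**Corollary 4.1 (Analytic activations).** *Suppose also that $\kappa<1$ and that $\varrho$ extends to a bounded holomorphic function on a strip around $\mathbb R$, as $\tanh$ does. Then Theorem 4.2 holds for the preconditioned method with $\beta$ replaced by $1$, and with constants that depend on $\varrho$.*

These two results are proved in Appendices B.2 and B.3.

### 4.2 A matching lower bound

**Theorem 4.3 (Optimality of the exponent).** *Fix $d\ge2$, $\gamma\in(0,1)$ and $\alpha,\varrho_1,\nu,r_{\max},\epsilon>0$. There are $c>0$ and an activation as in Section 3.1, with $|\varrho'|\le\varrho_1$, such that for all large $K$*

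$$\inf_{\widehat Q}\ \sup\ \mathbb E\,\mathcal R_\infty(\widehat Q)\ \ge\ cK^{-\beta-\epsilon}.$$

*The supremum is over informed POMDPs satisfying Assumptions 2.1 and 3.1. The infimum is over all estimators that see $K$ infinite trajectories, including their states.*

The instances have $b^\star=0$ and $v_c=0$, so the theorem also applies to the symmetric critic of [7]. The proof is in Appendix B.4.

### 4.3 Discussion

**Comparison with the earlier bound.** For $\kappa>1$, the constants computed in [4] make the first term of (1) at least of order $\kappa^T/\sqrt K$, whatever the step size. Even if $\omega_T$ is bounded, balancing this against the tail $\gamma^T$ gives at best the exponent $\chi/(2\chi+2)$. For $\kappa\le1$, the exponent in (1) is $1/2$. Our exponent is strictly larger in every case.

| Regime | Exponent in $K$ from (1), at best | Optimal exponent $\beta$ |
|---|---|---|
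| $\gamma\kappa\ge1$ | $\chi/(2\chi+2)$ | $\chi/2$ |
| $\gamma\kappa<1<\gamma\kappa^{2d/(d+1)}$ | $\chi/(2\chi+2)$ | $\frac12+\frac{\chi-1}{2d-2}$ |
| $\gamma\kappa^{2d/(d+1)}\le1$ | $1/2$ | $\frac12+\frac1{2d+2}$ |

In particular, the optimal exponent does not change at the cutoff $\kappa=1$ of [7]. In the first regime, the Euclidean variant is already optimal.

**Informativeness versus complexity.** Ebi et al. [4] ask how the benefit of a signal should be weighed against its complexity. Suppose $\chi>2d/(d+1)$, $\Delta_\lambda=0$ and $\sigma_\lambda>0$. For large $m$, optimizing (2) over $\mu$ gives a leading term of order

$$\big(\nu^{d}\sigma_\lambda^{d+2}\big)^{1/(d+1)}\Big(\frac{\log K}K\Big)^{(d+2)/(2d+2)} .$$

The guarantee thus favors the signal with the smallest $\nu^d\sigma_\lambda^{d+2}$, and the signal's dimension contributes only $d_i\log K/K$. This criterion compares upper bounds, each for its own informed Q-function.

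**Limitations.** The preconditioned update stores a matrix of order $m(d+2)+d_i$ and solves a convex projection problem. The activations in Theorem 4.3 are constructed for the proof, and Corollary 4.1 shows that a particular activation can be easier. We do not claim that the dependence on $m$, or the dependence of the constants on $d$ and $\gamma$, is optimal.

## 5 Conclusion

We have determined the optimal sample exponent for informed recurrent critics in the kernel regime. It has three phases, set by the discount factor, the recurrent gain and the input dimension. A preconditioned form of Rec-TD attains it for every privileged signal. The exact rate for $\tanh$ with gain above one, and a correspondingly sharp analysis of the actor, are not addressed here.

## A Notation

We write $\|z\|_M^2=z^\top Mz$, and $e_1,e_2$ for the first two coordinate vectors. The Fourier transform is $\widehat\varphi(\omega)=\int\varphi(z)e^{-\mathrm i\langle\omega,z\rangle}dz$.

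Positive constants $c,C$ may change between lines. In the upper bounds, they have the dependence stated in Theorem 4.1. The symbols $\widetilde O$ and $\lesssim$ also hide dependence on $\rho$ and powers of $\log(2Km)$. In the lower bound, constants may depend on the activation and on all fixed parameters, but never on $K$.

## B Proofs

The proofs use the auxiliary lemmas of Appendix C and the standard results stated in Appendix D.

### B.1 Proof of Theorem 4.1

Let $\mathcal E=\frac{\rho^4}m\sum_{t<T}\gamma^tL_t^4+\gamma^T$, and let $\bar\vartheta$ be the comparator of Lemma C.1. Equip $\mathbb R^T$ with the inner product $\langle z,z'\rangle_\gamma=\sum_{t<T}\gamma^tz_tz'_t$.

**Step 1: the TD errors.** Let $S$ be the shift given by $(Sz)_t=z_{t+1}$ and $(Sz)_{T-1}=0$. Then $\|\gamma S\|_\gamma\le\sqrt\gamma$. Define

$$B=(I-\gamma\lambda S)^{-1}(I-\gamma S)=I-(1-\lambda)\gamma S(I-\gamma\lambda S)^{-1}.$$

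We have $\|I-B\|_\gamma\le(1-\lambda)\sqrt\gamma/(1-\lambda\sqrt\gamma)\le\sqrt\gamma$, and therefore

$$\langle z,Bz\rangle_\gamma\ge(1-\sqrt\gamma)\|z\|_\gamma^2,\qquad\|B\|_\gamma\le2. \tag{4}$$

Fix $k$ and omit it from the notation. For $t<T$, put $e_t=\Phi_t(\vartheta_k)-Q_t$ and $p_t=\langle g_t,\vartheta_k-\bar\vartheta\rangle$. By the definition of $D$,

$$D_t=-(Be)_t+\xi_t+\gamma(\gamma\lambda)^{T-1-t}\big(\operatorname{clip}\Phi_T(\vartheta_k)-Q_T\big)-\sum_{s\ge T}(\gamma\lambda)^{s-t}\delta^\star_s .$$

The last two terms are at most $C\gamma^{T-t}$ in absolute value, so their squared $\gamma$-norm is at most $C\gamma^T$. By (9), $e_t-p_t$ differs from $\Phi_t(\bar\vartheta)-Q_t$ by at most $C\rho^2L_t^2/\sqrt m$. Together with (10), this gives

$$D=-Bp+\xi+\varepsilon,\qquad\mathbb E\|\varepsilon\|_\gamma^2+\mathbb E\|e-p\|_\gamma^2\le C\mathcal E. \tag{5}$$

**Step 2: the potential.** Write $Jz=\sum_{t<T}\gamma^tz_tg_t$ and $V_k=\|\vartheta_k-\bar\vartheta\|^2_{M_{k-1}}$, with $M_{-1}=\mu I$. The projection is nonexpansive in $\|\cdot\|_{M_k}$ and $\bar\vartheta\in\Omega$. For both variants, it follows that

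$$V_{k+1}\le V_k+\|p\|_\gamma^2+2\eta\langle p,D\rangle_\gamma+\eta^2\|JD\|^2_{M_k^{-1}}. \tag{6}$$

Since $\|g_t\|\le CL_t$, we can choose $C_0$ so that $\mu\ge12\eta^2\sum_{t<T}\gamma^t\|g_t\|^2$. Cauchy–Schwarz then gives $\|Jz\|^2_{M_k^{-1}}\le\|z\|^2_\gamma/(12\eta^2)$. By (4) and (5),

$$\eta^2\|JD\|^2_{M_k^{-1}}\le\|p\|_\gamma^2+\|\varepsilon\|_\gamma^2+3\eta^2\|J\xi\|^2_{M_k^{-1}},\qquad-2\eta\langle p,Bp\rangle_\gamma\le-4\|p\|_\gamma^2 .$$

Given the initialization and the earlier trajectories, $p_t$ is a function of $Z_t$. Hence $\mathbb E\langle p,\xi\rangle_\gamma=\mathbb E\langle p,\bar\xi\rangle_\gamma$, where $\bar\xi_t=\mathbb E[\xi_t\mid Z_t]$. Also $2\eta\langle p,\bar\xi+\varepsilon\rangle_\gamma\le\|p\|^2_\gamma+\eta^2\|\bar\xi+\varepsilon\|^2_\gamma$. Substituting these bounds in (6), we obtain

$$\mathbb E\|p\|_\gamma^2\le\mathbb E[V_k-V_{k+1}]+C(\mathcal E+\Delta_\lambda)+3\eta^2\,\mathbb E\|J\xi\|^2_{M_k^{-1}}. \tag{7}$$

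**Step 3: the noise.** For the preconditioned method, let

$$M_{k,t}=\mu I+\gamma^t\sum_{l\le k}g_{l,t}g_{l,t}^\top\preceq M_k,\qquad A_{k,t}=\gamma^t\|g_{k,t}\|^2_{M_{k,t}^{-1}}.$$

The quantity $A_{k,t}$ depends on trajectory $k$ only through $Z_t$. Cauchy–Schwarz and $\sum_t(t+1)^{-2}\le2$ therefore give

$$\mathbb E\|J\xi\|^2_{M_k^{-1}}\le2\sum_{t<T}(t+1)^2\gamma^t\,\mathbb E[\xi_t^2A_{k,t}]\le2\sigma_\lambda^2\sum_{t<T}(t+1)^2\gamma^t\,\mathbb EA_{k,t}. \tag{8}$$

The determinant formula for a rank-one update gives $A_{k,t}=1-\det M_{k-1,t}/\det M_{k,t}$. Since $1-1/z\le\log z$, we get $\sum_{k<K}A_{k,t}\le\Gamma_t:=\log\det(M_{K-1,t}/\mu)$. Lemma C.2 shows that

$$\mathbb E\Gamma_t\le C\log(2K)(1+d_i+N_t)+\frac{CK\gamma^tL_t^4\rho^2}{\mu m}.$$

After averaging (8) over $k$, the last summand contributes at most $C\mathcal E$, because $\mu\ge1$, $\sigma_\lambda\le C$ and $(t+1)^2\gamma^t\le C$. For the Euclidean variant, (8) holds with $A_{k,t}=\gamma^t\|g_{k,t}\|^2/\mu$, and these sum over $k$ to at most $CK\gamma^tL_t^2/\mu$.

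**Step 4: conclusion.** Average (7) over $k$, use $V_0\le2\mu\nu^2$, and pass from $p$ to $e$ with (5). This proves (2) for the average risk.

By (9), $\Phi_t$ at the averaged parameter differs from $\frac1K\sum_k\Phi_t(\vartheta_k)$ by at most $C\rho^2L_t^2/\sqrt m$. Jensen's inequality thus gives (2) for $\mathcal R_T$ at the averaged parameter. Clipping cannot increase the error, and it bounds the contribution of the times $t\ge T$ by $4q_{\max}^2\gamma^T/(1-\gamma)$. ∎

### B.2 Proof of Theorem 4.2

Since $\varepsilon_\star\ge1/m$, we have $T=O(\log m)$, so $(1+\rho/(\alpha\sqrt m))^T\lesssim1$. For $t<T$, write $z=\gamma^t\in[\varepsilon_\star,1]$. Then $L_t\lesssim z^{-1/\chi}$, and sums over $t<T$ cost only logarithmic factors.

Because $\beta\le\min\{1,\chi/2\}$, we have $\mu_T\lesssim\max\{1,\varepsilon_\star^{1-2/\chi}\}\le K\varepsilon_\star$. The first term of (2) is therefore $\lesssim\varepsilon_\star$. The width term is $\lesssim\max\{1,\varepsilon_\star^{1-4/\chi}\}/m\le\varepsilon_\star$, and $\gamma^T\le\varepsilon_\star$.

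For the noise term, let $\chi_d=2d/(d+1)$. From $\mu\ge K\varepsilon_\star$ we get

$$\frac{\gamma^tN_t}K\lesssim\varepsilon_\star\min\Big\{X_1^2,\ X_2^{\frac{2d+2}{d+2}}\Big\},\qquad X_1=\frac{z^{1-1/\chi}}{\varepsilon_\star K^{1/2}},\quad X_2=\frac{z^{1-\chi_d/\chi}}{\varepsilon_\star K^{(d+2)/(2d+2)}}.$$

It remains to show that $\min\{X_1,X_2\}\le1$.

- If $\chi\le1$, then $\beta=\chi/2$ and $X_1\le\varepsilon_\star^{-1/\chi}K^{-1/2}\le1$.
- If $\chi\ge\chi_d$, then $\beta=(d+2)/(2d+2)$ and $X_2\le1$.
- If $1<\chi<\chi_d$, then $\beta=\frac12+\frac{\chi-1}{2d-2}=\frac{d+2}{2d+2}-\frac{\chi_d-\chi}{2d-2}$. The first expression gives $X_1\le1$ for $z\le K^{-\chi/(2d-2)}$. The second gives $X_2\le1$ for all larger $z$.

For the Euclidean variant, only $X_1$ is available. The case $\chi\le1$ is unchanged. For $\chi>1$ we have $\varepsilon_\star\ge K^{-1/2}$, so $X_1\le1$. ∎

### B.3 Proof of Corollary 4.1

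By Cauchy's estimate, there is $s>0$ such that $\alpha|\varrho'|\le\kappa'<1$ on the strip $|\operatorname{Im}z|\le s$. On this strip, $\alpha|\operatorname{Im}\varrho(z)|\le\kappa's$. Let $w=\pm\alpha$ and $\|\operatorname{Im}u\|<(1-\kappa')s$. By induction, every preactivation stays in the strip, and $\|\nabla y_t\|\le\kappa'\|\nabla y_{t-1}\|+C$. Thus $u\mapsto\psi_t(w,u)$ is holomorphic and bounded on a fixed tube around $\mathbb R^d$, uniformly in $t$ and the history.

Cover $\{\|u\|_\infty\le2\sqrt{\log(2K)}\}$ by $C(\log 2K)^{d/2}$ disjoint cubes of a small fixed side. On each cube, the Taylor polynomial of degree $\lceil\log_2(2K)\rceil$ approximates $\psi_t(w,\cdot)$ within $C/K$. The complement of the cubes has Gaussian measure at most $C/K$.

In (11), let $E$ consist of the vectors whose $j$-th block is a polynomial of this degree in $u_j^0$, with coefficients depending only on $w_j^0$, $c_j^0$ and the cube containing $u_j^0$. The block is zero if $u_j^0$ lies in no cube, and the $b$-block is arbitrary. Then

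$$\dim E\le C(\log2K)^{3d/2}+d_i,\qquad \mathbb E\operatorname{dist}(g_{k,t},E)^2\le C(1/K+L_t^4\rho^2/m).$$

Hence (2) holds with $N_t=(\log2K)^{3d/2}$. The other terms are bounded as in Appendix B.2, with $\chi=\infty$ and $\beta=1$. ∎

### B.4 Proof of Theorem 4.3

By rescaling, assume $r_{\max}=1$. We may also assume that $\epsilon$ is small. We apply Lemma C.3 to obtain each of the three exponents in (3). The theorem then follows by choosing the activation that corresponds to the smallest one.

**A rough activation.** Let $H$ be a smooth even function supported in $[-1,1]$ with integral one. Set

$$\varrho(z)=c\,H(z)\sum_{n\ge1}2^{-(2+\epsilon)n}\cos(2^nz).$$

This function is $C^2$, and $|\varrho'|\le\varrho_1$ for small $c$. Take $z^\circ=0$, $t=0$, $\tau=1$ and $\varphi_0=\varrho'$. Let $\ell$ be a power of two of order $K^{1/(2d+2)}$. We have

$$\widehat\varphi_0(\omega)=\frac{\mathrm ic\,\omega}2\sum_{n\ge1}2^{-(2+\epsilon)n}\big[\widehat H(\omega-2^n)+\widehat H(\omega+2^n)\big].$$

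At $\omega=\ell$, one term contains $\widehat H(0)=1$. All others evaluate the rapidly decreasing function $\widehat H$ at distance at least $\ell/2$ from zero. So condition (i) holds with $A=c\ell^{-1-\epsilon}$ for large $K$. The integral in condition (ii) is at most

$$C\sum_n2^{-(1+\epsilon)n}\min\{1,4^n/\ell^2\}\le C\ell^{-1-\epsilon}=:B.$$

Condition (iii) follows from the choice of $\ell$. The lemma gives the lower bound $c\ell^{-d-2-2\epsilon}\ge cK^{-(d+2)/(2d+2)-\epsilon}$.

**A chaotic activation.** Now let $\kappa>1$. Let $p$ be a large power of two, and let $q$ be the largest integer strictly below $\kappa^p$ with $q\equiv3\pmod4$. Choose $p$ so large that $3+\log q\le q^\epsilon$ and $\kappa^p\le q^{1+\epsilon}$. Put $\varsigma=q^{1/p}<\kappa$. We construct a map $f$ with $|f'|\le\kappa$ whose $p$-th iterate reproduces the map $F(z)=P(qz)$ of Lemma C.4.

For $j\in\{0,\dots,p-1\}$ with binary digits $j_0,j_1,\dots$, least significant first, let

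$$z_j=\Lambda\Big(1+\sum_nj_n\iota^n\Big),$$

where $\iota\in(0,1/2)$ satisfies $(1-2\iota)^{-1}<\kappa$ and $\Lambda$ is large. If $j$ and $j'$ first differ in digit $n$, then $|z_j-z_{j'}|$ lies between $\Lambda\iota^n(1-2\iota)/(1-\iota)$ and $\Lambda\iota^n/(1-\iota)$. Adding one modulo $p$ to both indices preserves $n$. The cyclic map $z_j\mapsto z_{j+1}$ therefore has Lipschitz constant at most $(1-2\iota)^{-1}<\kappa$.

On the intervals $z_j+\varsigma^j[-2,2]$, define

$$f(z_j+z)=z_{j+1}+\varsigma z\quad(j<p-1),\qquad f(z_{p-1}+z)=z_0+P(\varsigma z).$$

There $|f'|\le\varsigma<\kappa$, and all offsets from the points $z_j$ are at most $2q$. For large $\Lambda$, the intervals are disjoint subsets of $(1,\infty)$, and the chords of $f$ across the gaps between them have absolute slope below $\kappa$. We can thus extend $f$ to a smooth, even, compactly supported function with $|f'|\le\kappa$.

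Set $\varrho=f/\alpha$ and $z^\circ=z_0$. In the notation of Lemma C.3, $\alpha Y_s$ is the $(s+1)$-th iterate of $f$. For $s+1=pn'+j$ with $0\le j<p$, and for $|z|\le2$, this gives

$$Y_s'(z_0+z)=\varsigma^jF_{n'}'(z)/\alpha .$$

Take the right-hand side as $\varphi_s$. When $n'=0$ it is constant, and we multiply it by a fixed smooth cutoff equal to one on $[-2,2]$.

Fix $d'\in\{2,d\}$. Let $n$ be the least integer for which $\ell=\omega_0q^n$ satisfies $\ell^{2d'-2}\ge K$. Set $t=p(n+1)-1$ and $\tau=\ell^{-2\epsilon}$. By Lemma C.4, conditions (i) and (ii) hold with $A=c\ell^{1-\epsilon}$ and $B=C\ell^{1+\epsilon}$. Condition (iii) holds in dimension $d'$, since

$$K(t+1)\tau^2B^2\ell^{-2d'}\le C(t+1)\ell^{-2\epsilon},\qquad\tau^2B^2\ell^{-d'}\le C\ell^{-2\epsilon}.$$

Finally, $\gamma^t\ge c\kappa^{-\chi pn}\ge c\ell^{-\chi(1+\epsilon)}$. Lemma C.3 gives the lower bound

$$c\,\ell^{-\chi(1+\epsilon)+2-d'-6\epsilon}-K^{-2}\ \ge\ c\,K^{-\frac{\chi+d'-2+(\chi+6)\epsilon}{2d'-2}}-K^{-2}.$$

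The choices $d'=2$ and $d'=d$ give the first two exponents in (3), after rescaling $\epsilon$. When the exponent in question equals $\beta<1$, the term $K^{-2}$ is negligible. ∎

## C Auxiliary Results

The derivative recursions in the first lemma follow [7, 8].

**Lemma C.1 (Regularity and approximation).** *Let $U_t(\theta,c)=c\,y_t(\theta)$. On the convex set $\{|w|\le\alpha+\rho/\sqrt m,\ |c|\le2\}$, we have $\|\nabla U_t\|\le CL_t$ and $\|\nabla^2U_t\|\le CL_t^2$. For $\vartheta,\vartheta'\in\Omega$, we have $\|\nabla\Phi_t(\vartheta)\|\le CL_t$ and*

$$|\Phi_t(\vartheta')-\Phi_t(\vartheta)-\langle\nabla\Phi_t(\vartheta),\vartheta'-\vartheta\rangle|\le C\rho^2L_t^2/\sqrt m. \tag{9}$$

*There is $\bar\vartheta\in\Omega$, independent of the trajectories, with $\|\bar\vartheta-\vartheta_0\|^2\le2\nu^2$ and*

$$\mathbb E(\Phi_t(\bar\vartheta)-Q_t)^2\le C\rho^4L_t^4/m. \tag{10}$$

*Proof.* The preactivation has gradient $w\nabla y_{t-1}+(y_{t-1},x_t)$. The chain rule gives

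$$\|\nabla y_t\|\le\kappa_m\|\nabla y_{t-1}\|+C,\qquad\|\nabla^2y_t\|\le\kappa_m\|\nabla^2y_{t-1}\|+C(1+\|\nabla y_{t-1}\|)^2 .$$

Hence $\|\nabla y_t\|\le C(t+1)\kappa_m^t$ and $\|\nabla^2y_t\|\le C(t+1)^3\kappa_m^{2t}$, which imply the bounds on $U_t$ and $\nabla\Phi_t$. The Hessian of $\Phi_t$ is block diagonal with norm at most $CL_t^2/\sqrt m$, and $\Omega$ has diameter at most $3\rho$. This proves (9).

Define $\bar\theta_j=\theta_j^0+c_j^0v_\theta(\theta_j^0)/\sqrt m$, $\bar c_j=c_j^0+v_c(\theta_j^0)/\sqrt m$ and $\bar b=b^\star$. By symmetry, $\Phi_t(\vartheta_0)=0$. Moreover,

$$\langle\nabla\Phi_t(\vartheta_0),\bar\vartheta-\vartheta_0\rangle=\frac2m\sum_{j\le m/2}\langle v(\theta_j^0),\psi_t(\theta_j^0)\rangle+\langle b^\star,i_t\rangle .$$

Given $Z_t$, this has mean $Q_t$ and variance at most $C\nu^2L_t^2/m$. Applying (9) gives (10). ∎

**Lemma C.2 (Effective dimension of recurrent gradients).** *In the setting of Appendix B.1,*

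$$\mathbb E\Gamma_t\le C\log(2K)(1+d_i+N_t)+\frac{CK\gamma^tL_t^4\rho^2}{\mu m}.$$

*Proof.* We have $\Gamma_t=\log\det(I+W)$ with $W=\frac{\gamma^t}\mu\sum_{k<K}g_{k,t}g_{k,t}^\top$, and $\|W\|\le K$ by the choice of $C_0$. For any subspace $E$, Fischer's inequality and $\log(1+z)\le z$ give

$$\Gamma_t\le\dim(E)\log(1+K)+\frac{\gamma^t}\mu\sum_{k<K}\operatorname{dist}(g_{k,t},E)^2. \tag{11}$$

The choice $E=\{0\}$ gives the first expression in $N_t$.

For the second, fix an integer $n\ge1$. Quantize each coordinate $z$ of $u$ by rounding $\arctan z$ toward zero to a multiple of $\pi/n$ and then applying $\tan$. This leaves at most $n$ values per coordinate, with error at most $\pi(1+z^2)/n$. The quantized vector $[u]$ thus satisfies $\mathbb E\|u_j^0-[u_j^0]\|^2\le C/n^2$.

Label unit $j$ by $(w_j^0,[u_j^0],c_j^0)$. Let $E$ consist of the vectors in which units with equal labels have equal blocks, the $b$-block being arbitrary. Then $\dim E\le4(d+2)n^d+d_i$.

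The $j$-th block of $g_{k,t}$ is $m^{-1/2}\nabla U_t(\theta_j,c_j)$. Evaluating $\nabla U_t$ at the label instead produces a vector of $E$, whatever the history. Lemma C.1 therefore gives

$$\mathbb E\operatorname{dist}(g_{k,t},E)^2\le CL_t^4(n^{-2}+\rho^2/m).$$

Insert this in (11) with $n=\lceil(K\gamma^tL_t^4/\mu)^{1/(d+2)}\rceil$. ∎

**Lemma C.3 (From oscillating units to hard instances).** *Let $r_{\max}=1$, and let $\varrho$ be even, $C^2$ and compactly supported. Put $Y_0=\varrho$ and $Y_{s+1}=\varrho(\alpha Y_s)$. Fix $z^\circ\in\mathbb R$ and $\delta>0$.*

*Suppose that for each large $K$ there are $t\le C\log K$, $\ell\ge10$, $\tau\in(0,1]$, $A,B>0$, and continuous compactly supported functions $\varphi_0,\dots,\varphi_t$ such that $\varphi_s(z)=Y_s'(z^\circ+z)$ for $|z|\le2$, $\operatorname{supp}\varphi_t\subseteq[-1,1]$, and*

*(i) $|\widehat\varphi_t(\ell)|\ge A$;*

*(ii) $\int|\widehat\varphi_s(\omega)|\min\{1,\omega^2/\ell^2\}\,d\omega\le B$ for all $s\le t$;*

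*(iii) $K(t+1)\tau^2B^2\ell^{-2d}\le C$ and $\tau^2B^2\ell^{-d}\le CK^{-\delta}$.*

*Then, for large $K$, the minimax risk in Theorem 4.3 is at least $c\gamma^t\tau^2A^2\ell^{-d}-K^{-2}$. In (iii) and in this bound, $d$ may be replaced by any $d'\in\{2,\dots,d\}$.*

*Proof.* The last claim follows by padding the inputs with zeros, so we work in dimension $d$.

**Step 1: the inputs.** Choose $R$ so that $\varrho$ vanishes on $[R-\alpha\varrho_0-1,\infty)$. Define

$$\mathcal U=(2z^\circ+[-3,3])\times[R,R+1]^{d-1},\qquad\mathcal U'=(2z^\circ+[-2.8,2.8])\times[R+\tfrac14,R+\tfrac34]^{d-1}.$$

Let $\mathcal X$ be a ball around $e_1/2$ of radius at most $0.1$, so small that $|\langle u,x-e_1/2\rangle|\le0.1$ on $\mathcal U\times\mathcal X$. On this set, $|\langle u,x\rangle-z^\circ|\le2$.

The POMDP has one action, and its state at time $s$ is $(x,s)$, with $x$ uniform on $\mathcal X$. The observation, signal and network input coincide. They equal $x$ at time $0$, zero at times $1,\dots,t$, and $e_2$ afterwards. For $u\in\mathcal U$ and $w=\pm\alpha$, evenness gives $y_s=Y_s(\langle u,x\rangle)$ for $s\le t$. The choice of $R$ gives $y_s=0$ for $s>t$.

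**Step 2: the targets.** Let $\zeta_0$ be a smooth even probability density supported in the open ball of radius $1/2$, and let $\zeta=\partial_1^{d+2}\zeta_0$. Then $|\widehat\zeta(\omega)|\le C\min\{1,\|\omega\|^{d+2}\}$. Also $|\widehat\zeta(\pm x)|\ge c$ on $\mathcal X$, since $\widehat\zeta_0\ge\cos(1/2)$ on the unit ball.

Let $u_1,\dots,u_n$ be the points of a translate of $\ell^{-1}\mathbb Z^d$ that lie in $\mathcal U'$, so that $n\le C\ell^d$. For $g\in[-1,1]^n$, put

$$V_g(u)=\sum_jg_j\,\zeta(\ell(u-u_j)).$$

The summands have disjoint supports inside $\mathcal U$. Let the $u$-block of $v$ be $c_1\tau V_g(u)e_1$ divided by the standard Gaussian density at $u$, and let the other blocks be zero. For a small constant $c_1$, we have $\|v\|\le\nu$.

At time $s$, this mapping represents the function $\langle g,\Psi_s(x)\rangle$. Here $\Psi_s=0$ for $s>t$, while for $s\le t$

$$\Psi_{s,j}(x)=c_1\tau\langle x,e_1\rangle\,\ell^{-d}\,k_{s,x}(\langle u_j,x\rangle-z^\circ),\qquad k_{s,x}(z)=\int\zeta(u)\,\varphi_s\big(z+\langle u,x\rangle/\ell\big)\,du .$$

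**Step 3: three estimates.** We claim that, for a suitable translate of the lattice and all $g\in\mathbb R^n$,

$$\|\Psi_s(x)\|^2\le C\tau^2B^2\ell^{-d},\quad\mathbb E_x\langle g,\Psi_s(x)\rangle^2\le C\tau^2B^2\ell^{-2d}\|g\|^2,\quad\mathbb E_x\|\Psi_t(x)\|^2\ge c\tau^2A^2\ell^{-d}. \tag{12}$$

We have $\widehat k_{s,x}(\omega)=\widehat\varphi_s(\omega)\widehat\zeta(-\omega x/\ell)$. Fourier inversion and (ii) give $|k_{s,x}|\le CB$, which proves the first estimate.

For the second, write

$$\langle g,\Psi_s(x)\rangle=\frac{c_1\tau\langle x,e_1\rangle}{2\pi}\int\widehat\varphi_s(\omega)e^{-\mathrm i\omega z^\circ}\,\widehat V_g(-\omega x)\,d\omega .$$

We have $V_g=\ell^{-d-2}\partial_1^{d+2}V_g^0$, where $V_g^0$ is defined with $\zeta_0$ in place of $\zeta$. Both functions have $L^2$ norm at most $C\ell^{-d/2}\|g\|$. By Plancherel's theorem and a change of variables,

$$\|\widehat V_g(-\omega\,\cdot)\|_{L^2(\mathcal X)}\le C|\omega\ell|^{-d/2}\min\{1,|\omega/\ell|^{d+2}\}\|g\|\le C\ell^{-d}\min\{1,\omega^2/\ell^2\}\|g\|.$$

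Minkowski's integral inequality and (ii) now give the second estimate.

For the third, the average of $\sum_jk_{t,x}(\langle u_j,x\rangle-z^\circ)^2$ over all translates equals $\ell^d\int_{\mathcal U'}k_{t,x}(\langle u,x\rangle-z^\circ)^2du$. As the first coordinate of $u$ varies, the argument covers $[-1.3,1.3]$, which contains the support of $k_{t,x}$. The average is therefore at least

$$c\ell^d\|k_{t,x}\|_2^2\ge c\ell^d|\widehat k_{t,x}(\ell)|^2\ge c\ell^dA^2,$$

by Cauchy–Schwarz on this bounded support and by (i). Integrate over $x$, and choose a translate that attains at least the average.

**Step 4: the rewards.** Fix a smooth function $\Theta$ with $|\Theta|\le1/2$, $|\Theta'|\le1$ and $\Theta(z)=z$ for $|z|\le1/4$. Given $x$, the rewards at times $s\le t$ are independent signs with means $\Theta(\langle g,\Psi_s(x)-\gamma\Psi_{s+1}(x)\rangle)$. Later rewards are zero.

Call $g$ *admissible* if $|\langle g,\Psi_s(x)\rangle|\le1/8$ for all $s$ and $x$. For admissible $g$, the discounted mean rewards telescope to $Q_s=\langle g,\Psi_s(x)\rangle$. Assumptions 2.1 and 3.1 then hold.

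Draw $g$ from the prior of Lemma D.2. For fixed $s$ and $x$, Hoeffding's inequality, (12) and (iii) give

$$\mathbb P\big(|\langle g,\Psi_s(x)\rangle|>1/16\big)\le2e^{-cK^\delta}.$$

The chain rule gives $|Y_s'|,|Y_s''|\le C^{s+1}\le K^C$ for $s\le t$. Since $|V_g|\le C$, the functions $x\mapsto\langle g,\Psi_s(x)\rangle$ are bounded by $K^C$ and are $K^C$-Lipschitz. A union bound over a net of $\mathcal X$ shows that $g$ is inadmissible with probability at most $K^Ce^{-cK^\delta}$.

**Step 5: the information bound.** Only the rewards depend on $g$. A sign with mean $\bar r(g)$ has Fisher information $\nabla\bar r\,\nabla\bar r^\top/(1-\bar r^2)$. By (12) and (iii), the Fisher information of $K$ trajectories therefore has operator norm at most $CK(t+1)\tau^2B^2\ell^{-2d}\le C$.

Apply Lemma D.2 with the vector $\Psi_t(x)$ and integrate over $x$. Every estimator satisfies

$$\mathbb E\big(\widehat Q_t(x)-\langle g,\Psi_t(x)\rangle\big)^2\ge c\,\mathbb E_x\|\Psi_t(x)\|^2\ge c\tau^2A^2\ell^{-d}.$$

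We may assume $|\widehat Q_t|\le1$, since truncation does not increase the error on admissible instances. Inadmissible $g$ then contribute at most $K^Ce^{-cK^\delta}\le K^{-2}$ to the left-hand side. Some admissible $g$ thus has error at least $c\tau^2A^2\ell^{-d}-K^{-2}$ at time $t$, and this time has weight $\gamma^t$ in $\mathcal R_\infty$. ∎

**Lemma C.4 (An expanding map with a concentrated spectrum).** *Let $q=4N+3$ with $N\ge1$. There is a smooth function $P$ with $|P|\le2$ and $|P'|\le1$ such that the iterates $F_n$ of $F(z)=P(qz)$ have the following properties. For $n\ge1$, $F_n'$ is supported in $[-1,1]$. There are $\omega_0,c,C>0$, depending on $q$, such that for all $n\ge0$*

$$|\widehat{F'_{n+1}}(\omega_0q^n)|\ge c(q/3)^n,\qquad\int|\widehat{F'_{n+1}}(\omega)|\,d\omega\le Cq^n(3+\log q)^n .$$

*Proof.* Let $P$ be an odd triangle wave with rounded corners, chosen as follows. For $|k|\le N$ and $|z-4k|\le1$, set $P(z)=(-1)^k(z-4k)$. Elsewhere, let $1\le|P|\le2$ and $|P'|\le1$, and let $P$ be constant on $[4N+2,\infty)$.

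For $n\ge1$, $F_n$ is odd and constant on $[1,\infty)$. So $F_n'$ is even and vanishes for $|z|\ge1$. In $F_{n+1}=F_n\circ F$, only the linear pieces of $P$ therefore contribute to the derivative:

$$F_{n+1}'(z)=q\sum_{|k|\le N}(-1)^kF_n'(qz-4k).$$

Let $\mathcal D(\omega)=\sum_{|k|\le N}(-1)^ke^{-4\mathrm ik\omega}$ and $\Pi_n(\omega)=\prod_{j<n}\mathcal D(q^j\omega)$. Taking Fourier transforms and iterating gives

$$\widehat{F'_{n+1}}(q^n\omega)=\Pi_n(\omega)\,\widehat{F'}(\omega).$$

The values of $\widehat{F'}$ at the odd multiples of $\pi/4$ are, up to normalization, the Fourier coefficients of the nonzero function $F'(z)e^{-\mathrm i\pi z/4}$ on $[-2,2]$. Since $\widehat{F'}$ is even, it is nonzero at some positive odd multiple $\omega_0$. As $q$ is odd, $\mathcal D(q^j\omega_0)=2N+1\ge q/3$ for every $j$. This proves the first bound.

The function $\mathcal D$ has period $\pi/2$ and is a Dirichlet kernel in the variable $4\omega+\pi$. Hence $|\mathcal D(\omega)|\le\min\{q,\pi/\operatorname{dist}(4\omega+\pi,2\pi\mathbb Z)\}$. Summing over $q$ equally spaced points gives

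$$\frac1q\sum_{j<q}\Big|\mathcal D\Big(\omega+\frac{\pi j}{2q}\Big)\Big|\le2+\sum_{j=1}^q\frac1j\le3+\log q .$$

In $\Pi_n(\omega)=\mathcal D(\omega)\Pi_{n-1}(q\omega)$, the second factor is invariant under these shifts. By induction, the mean of $|\Pi_n|$ over a period is at most $(3+\log q)^n$. Since $\widehat{F'}$ decreases rapidly, summing over periods proves the second bound. ∎

## D External Results

**Lemma D.1 (Fischer's and Hoeffding's inequalities).** *The determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks. If $g$ has independent, centered coordinates in $[-1,1]$, then $\mathbb P(|\langle g,\Psi\rangle|>z)\le2\exp(-z^2/(2\|\Psi\|^2))$ for every $\Psi\ne0$ and $z>0$.*

**Lemma D.2 (Van Trees inequality; special case of [22]).** *Let $g$ have independent coordinates with density $\cos^2(\pi g_j/2)$ on $[-1,1]$. Suppose that the data have a positive likelihood that is continuously differentiable in $g$, with bounded score and Fisher information of operator norm at most $\mathcal I$. Then every estimator $\widehat S$ and every fixed vector $\Psi$ satisfy*

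$$\mathbb E\big(\widehat S-\langle g,\Psi\rangle\big)^2\ge\frac{\|\Psi\|^2}{\pi^2+\mathcal I}.$$
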